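# Which priors rediscover the Good-Turing estimator?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Favaro, Nipoti and Teh showed that Bayesian nonparametric estimators of discovery probabilities are asymptotically equivalent to Good-Turing estimators, under Poisson-Dirichlet and Gibbs-type priors with index in $(0,1)$. We determine the exact scope of this equivalence among all species sampling priors whose weights sum to one, for samples generated by the Bayesian model. Let $M_{r,n}$ be the number of species seen $r$ times in $n$ draws. For a fixed frequency $l$, the two estimators are almost surely equivalent precisely on the event that $\sum_n n^{-1}e^{-\varepsilon M_{l+1,n}}<\infty$ for every $\varepsilon>0$. They are equivalent in probability if and only if $M_{l+1,n}\to\infty$ in probability. The associated smoothing rule with index in $(0,1)$ holds precisely for regularly varying populations. We also characterize uniform equivalence over nondecreasing ranges of frequencies that grow at least polynomially. Applications include a phase transition for normalized completely random measures, and a population for which the two estimators agree although neither is strongly consistent.

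KEYWORDS: asymptotic equivalence; Bayesian nonparametrics; discovery probability; exchangeable random partition; Good-Turing estimator; regular variation; smoothing; species sampling prior.

## 1 Introduction

Suppose that $n$ individuals are drawn from a population whose species have unknown proportions $p=(p_i)_{i\ge1}$, and that species $i$ appears $N_{i,n}$ times. The chance that the next individual belongs to a species seen exactly $l$ times is the discovery probability

$$D_n(l)=\sum_{i\ge1}p_i\mathbb 1\{N_{i,n}=l\}.$$

Let $M_{r,n}$ be the number of species with frequency $r\ge1$, and let $K_n$ be the number of observed species. The Good-Turing estimator of $D_n(l)$, introduced in Good (1953), is $\check D_n(l)=(l+1)M_{l+1,n}/n$.

The Bayesian approach of Lijoi et al. (2007) and Favaro et al. (2012) treats $p$ as random. Let $\Pi$ be any distribution on nonnegative sequences with sum one. Let the labels $X_i^*$ be independent draws from a nonatomic distribution, independent of $p$. The species sampling model is

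$$X_1,X_2,\ldots\mid\tilde P\ \overset{\text{iid}}{\sim}\ \tilde P=\sum_{i\ge1}p_i\delta_{X_i^*},\qquad p\sim\Pi. \tag{1}$$

With $\mathcal F_n=\sigma(X_1,\ldots,X_n)$, the Bayesian estimator is $\hat D_n(l)=\mathbb E[D_n(l)\mid\mathcal F_n]$. Throughout, "prior" means any such $\Pi$, and probability statements refer to the joint law (1). We write $a_n\sim b_n$ if $a_n/b_n\to1$, counting a ratio with zero denominator as infinite.

Favaro et al. (2016a) proved that, under a two parameter Poisson-Dirichlet prior with $\sigma\in(0,1)$, almost surely and for each fixed $l$,

$$\hat D_n(l)\sim\check D_n(l)\sim\frac{l+1}{n}\,\frac{\sigma(1-\sigma)_l}{(l+1)!}K_n, \tag{2}$$

where $(a)_l$ is the ascending factorial. The last expression is a Good-Turing estimator with smoothed counts. Favaro et al. (2016b) and Arbel et al. (2017) extended (2) to the Gibbs-type priors of Gnedin and Pitman (2006) with $\sigma\in(0,1)$. Second order expansions within that class are given by Arbel et al. (2017) and Arbel and Favaro (2021). Cerquetti (2019) found an exact identity with Good's superpopulation formula in the Poisson-Dirichlet case. All these results use the product form of Gibbs-type partitions, and they give no necessary condition for (2).

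A frequentist literature compares $\check D_n(l)$ with $D_n(l)$ itself. McAllester and Schapire (2000) gave additive error bounds. Consistency in relative error holds under regular variation (Ohannessian and Dahleh, 2012; Ben-Hamou et al., 2017), but not in general (Mossel and Ohannessian, 2019). Orlitsky and Suresh (2015) and Han et al. (2025) compared Good-Turing estimators with label-invariant oracles in Kullback-Leibler regret, which does not control the ratios in (2).

In this paper we give necessary and sufficient conditions under an arbitrary prior. Theorem 1, the main result, shows that up to a null set

$$\big\{\hat D_n(l)\sim\check D_n(l)\big\}=\Big\{\sum_{n\ge1}\frac{e^{-\varepsilon M_{l+1,n}}}{n}<\infty\ \text{ for every }\varepsilon>0\Big\}.$$

The event on the right does not involve the prior, and it occurs whenever $M_{l+1,n}/\log\log n\to\infty$. Theorem 2 characterizes equivalence in probability, Theorem 3 the smoothing rule in (2), and Theorem 4 uniform equivalence over polynomially growing ranges of $l$. Theorem 1 cannot be obtained by showing that both estimators are close to $D_n(l)$, because it covers populations for which they are not.

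Section 2 develops the tools for an arbitrary prior. Section 3 treats fixed frequencies and Section 4 growing ones. Section 5 contains two applications.

## 2 Bayesian nonparametric estimators under an arbitrary prior

Fix $l\ge0$. Call $\mathbf M_n=(M_{r,n})_{r\ge1}$ the profile of the sample. For a profile $\mathbf m$ of size $n=\sum_r rm_r$, set $Q(\mathbf m)=\mathbb P[\mathbf M_n=\mathbf m]$, and set $Q=0$ at vectors with a negative entry. Let $\mathbf e_r$ be the $r$-th unit vector, let $\mathbf e_0=0$, and put $\mathbf v=\mathbf e_{l+1}-\mathbf e_l$.

Given $p$ and $(N_{i,n})_i$, the sample is obtained by attaching independent labels to the observed species and ordering the individuals at random. Its conditional law therefore depends only on $\mathbf M_n$. Hence, for functions of $p$ and $(N_{i,n})_i$, conditioning on $\mathcal F_n$ is the same as conditioning on $\mathbf M_n$.

Let $\xi_n(l)$ indicate that $\mathbf M_n=\mathbf M_{n-1}+\mathbf v$, that is, that $X_n$ had been seen exactly $l$ times before. Let $\mathcal E_n=\sigma(\mathbf M_k:k\ge n)$. Then

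$$\mathbb E[\xi_{n+1}(l)\mid\mathcal F_n]=\hat D_n(l),\qquad \mathbb E[\xi_n(l)\mid\mathcal E_n]=\check D_n(l). \tag{3}$$

The second identity follows from exchangeability and is the deletion rule of Kingman (1978). Computing $\mathbb P[\mathbf M_n=\mathbf m,\xi_{n+1}(l)=1]$ from each identity gives the formula for $R_n^+$ in

$$R_n^+:=\frac{Q(\mathbf M_n+\mathbf v)}{Q(\mathbf M_n)}=\frac{(n+1)\hat D_n(l)}{(l+1)(M_{l+1,n}+1)},\qquad R_n^-:=\frac{Q(\mathbf M_n-\mathbf v)}{Q(\mathbf M_n)}. \tag{4}$$

We bound these ratios by revealing everything except which species have frequency $l$ and which have frequency $l+1$. What remains is a rejective sample in the sense of Hájek (1964). Let $S=\{i:N_{i,n}\in\{l,l+1\}\}$ and $m=M_{l+1,n}$. Let $s_k$ be the $k$-th elementary symmetric function of $(p_i)_{i\in S}$, with $s_0=1$ and $s_{-1}=0$. Almost surely $s_m>0$, and we set

$$Y_n^+=\frac{n+1}{l+1}\,\frac{s_{m+1}}{s_m},\qquad Y_n^-=\frac{l+1}{n}\,\frac{s_{m-1}}{s_m}.$$

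**Lemma 1.** *For every prior, $R_n^\pm\ge\mathbb E[Y_n^\pm\mid\mathcal F_n]$ almost surely.*

*Proof of Lemma 1.* Fix $p$, a set $S$, and frequencies $n_i\notin\{l,l+1\}$ for $i\notin S$. Suppose that $m$ members of $S$ have frequency $l+1$ and the others have frequency $l$. These data determine the sample size $n$ and the profile, and given $p$ their probability is

$$q(m)=n!\,\frac{s_m}{(l+1)^m}\prod_{i\in S}\frac{p_i^l}{l!}\prod_{i\notin S}\frac{p_i^{n_i}}{n_i!}.$$

Replacing $m$ by $m\pm1$ changes $n$ by $\pm1$ and the profile by $\pm\mathbf v$. Thus $q(m)Y_n^\pm=q(m\pm1)$ whenever $q(m)>0$, with $q=0$ outside the admissible range. Sum over the countably many choices of $S$ and $(n_i)$ that give the profile $\mathbf m$, and integrate over $p$. This yields $\mathbb E[Y_n^\pm\mathbb 1\{\mathbf M_n=\mathbf m\}]\le Q(\mathbf m\pm\mathbf v)$. $\square$

We use Poissonization as in Karlin (1967) and Gnedin et al. (2007). Let $X_n$ be observed at the $n$-th arrival time $\tau_n$ of an independent unit rate Poisson process. Write $N_i(t)$, $M_r(t)$ and $\mathbf M(t)$ for the counts at time $t$, and write $\mathbb P_p,\mathbb E_p$ for probability and expectation given $p$. Under $\mathbb P_p$ the $N_i$ are independent Poisson processes with rates $p_i$. Put

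$$\pi_r(y)=e^{-y}\frac{y^r}{r!},\qquad \Phi_r(t)=\mathbb E_p[M_r(t)]=\sum_i\pi_r(tp_i).$$

We say that a nonnegative function $f$ *passes the test* if

$$\int_1^\infty e^{-\varepsilon f(t)}\,\frac{dt}{t}<\infty\quad\text{for every }\varepsilon>0.$$

Since $\Phi_r(t)/t^r$ decreases, $2^{-r}\Phi_r(2T)\le\Phi_r(t)\le2^r\Phi_r(T)$ on $[T,2T]$. Hence $\Phi_r$ passes the test if and only if

$$\sum_{j\ge0}e^{-\varepsilon\Phi_r(2^j)}<\infty\quad\text{for every }\varepsilon>0, \tag{5}$$

and in that case $\Phi_r(t)\to\infty$.

We need three classical facts.

- *Chernoff's bound.* If $Z$ is a sum of independent $[0,1]$-valued variables and has finite mean, then
$$\mathbb P\big[|\sqrt Z-\sqrt{\mathbb EZ}|\ge x\big]\le2e^{-x^2}. \tag{6}$$
In particular $\mathbb P[|Z-\mathbb EZ|\ge\delta\,\mathbb EZ]\le2e^{-\delta^2\mathbb EZ/6}$ for $0<\delta\le1$.
- *Darroch's (1964) theorem.* A finite sum of independent Bernoulli variables has a unimodal distribution, and each mode is within distance one of the mean.
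- *Lévy's Borel-Cantelli lemma.* Events $E_j$ adapted to a filtration $(\mathcal H_j)$ occur infinitely often if and only if $\sum_j\mathbb P[E_j\mid\mathcal H_{j-1}]=\infty$, up to a null set.

**Lemma 2.** *Let $r\ge0$ and $\delta\in(0,1)$. Let $W(t)=\sum_iw_i\mathbb 1\{N_i(t)=r\}$ with $w_i\in[0,1]$, and suppose that $\Psi(t)=\mathbb E_p[W(t)]$ is finite and positive for $t>0$. There are $C,c>0$, depending only on $r$ and $\delta$, such that for all $T>0$*

$$\mathbb P_p\Big[\sup_{T\le t\le2T}|W(t)/\Psi(t)-1|>\delta\Big]\le Ce^{-c\Psi(2T)}.$$

*Proof of Lemma 2.* By enlarging $C$ we may assume $\Psi(2T)\ge1$. The function $g(t)=t\cdot t^r/\Psi(t)$ is a product of two continuous increasing factors. For $\eta>0$, partition $[T,2T]$ by the points $2T=t_0>t_1>\cdots$ with $g(t_k)=(1+\eta)^{-k}g(2T)$, the last cell being cut at $T$. At the right endpoint of each cell,

$$\Psi(t_k)\ge2^{-r-1}(1+\eta)^k\Psi(2T).$$

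On a cell $[a,b]$, each factor of $g$ varies by a ratio of at most $1+\eta$, and $W(t)$ lies between

$$W^-=\sum_iw_i\mathbb 1\{N_i(a)=N_i(b)=r\}\quad\text{and}\quad W^+=\sum_iw_i\mathbb 1\{N_i(a)\le r\le N_i(b)\}.$$

We have $\mathbb E_pW^-=(a/b)^r\Psi(b)\ge(1+\eta)^{-r}\Psi(b)$. For $r\ge1$ the $r$-th arrival of $N_i$ has density $r\pi_r(tp_i)/t$. So for every $r\geq 0$,

$$\mathbb E_pW^+=\Psi(a)+\int_a^b r\Psi(t)\frac{dt}t\le(b/a)^r\Psi(a)\le(1+\eta)\Psi(b).$$

Choose $\eta$ small in terms of $r$ and $\delta$. By (6) applied to $W^\pm$, a relative deviation above $\delta$ somewhere in the cell has probability at most $4e^{-c\Psi(b)}$. Summing over the cells proves the claim. $\square$

Define $Y^\pm(t)$ in the same way as $Y_n^\pm$, using the counts at time $t$ and putting $t$ in place of $n+1$ and $n$. Then $Y_n^+=Y^+(\tau_n)(n+1)/\tau_n$ and $Y_n^-=Y^-(\tau_n)\tau_n/n$. The next proof uses Darroch's theorem to bound ratios of consecutive coefficients, a device found in Pitman (1997).

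**Lemma 3.** *For $\varepsilon\in(0,1/2)$ there are $C,c>0$, depending only on $l$ and $\varepsilon$, such that for all $p$ and $T>0$*

$$\mathbb P_p\Big[\inf_{T\le t\le2T}Y^\pm(t)<1-\varepsilon\Big]\le Ce^{-c\Phi_{l+1}(8T)}.$$

*Proof of Lemma 3.* Put $h=\Phi_{l+1}(8T)$. By enlarging $C$ we may assume that $h$ is large. For $z>0$ let

$$U_z(t)=\sum_i\frac{zp_i}{1+zp_i}\mathbb 1\{N_i(t)=l\},\qquad V_z(t)=\sum_i\frac{1}{1+zp_i}\mathbb 1\{N_i(t)=l+1\}.$$

The sequence $(z^ks_k)_k$ is proportional to the distribution of a sum of independent Bernoulli variables with parameters $zp_i/(1+zp_i)$, $i\in S$. The mean of this sum is $m+U_z-V_z$. Darroch's theorem gives

$$U_z-V_z>2\ \Rightarrow\ zs_{m+1}\ge s_m,\qquad V_z-U_z>2\ \Rightarrow\ s_{m-1}\ge zs_m. \tag{7}$$

For infinite $S$, apply the theorem to finite subsets and pass to the limit.

Define $\eta$ by $(1+\eta)^{-2}=1-\varepsilon$. Consider the finite grid of values $z=T(1+\eta)^k/(l+1)$, with $k$ an integer and $1/2\le(1+\eta)^k\le4$. We have $y\pi_l(y)=(l+1)\pi_{l+1}(y)$ and $1/(1+y)\ge e^{-y}$. Hence, for $t\in[T,2T]$,

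$$\mathbb E_pU_z(t)=\frac{(l+1)z}{t}\,\mathbb E_pV_z(t),\qquad \mathbb E_pV_z(t)\ge\sum_i\frac{(tp_i)^{l+1}}{(l+1)!}e^{-(t+z)p_i}\ge8^{-l-1}h.$$

Both means are therefore at least $ch$. By Lemma 2, outside an event of probability $Ce^{-ch}$, every $U_z$ and $V_z$ on the grid stays within relative error $\eta/4$ of its mean throughout $[T,2T]$.

Given $t$, choose a grid point with $1+\eta\le(l+1)z/t\le(1+\eta)^2$. Then $U_z(t)-V_z(t)\ge(\eta/4)\mathbb E_pV_z(t)>2$, and (7) gives $Y^+(t)\ge t/((l+1)z)\ge1-\varepsilon$. Next choose a grid point with $1+\eta\le t/((l+1)z)\le(1+\eta)^2$. Then $V_z(t)-U_z(t)\ge(\eta/4)\mathbb E_pU_z(t)>2$, and (7) gives $Y^-(t)\ge1-\varepsilon$. $\square$

Lemmas 1 and 3 lead only to lower bounds. Upper bounds do not pass directly to posterior means, because a small posterior mass on atypical populations could dominate $\hat D_n(l)$. The following lemma will turn a lower bound on $R_n^-$ into an upper bound on $R_n^+$. Its proof inserts one observation, as in the Mecke formula for Poisson processes.

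**Lemma 4.** *Fix $p$ such that $\Phi_{l+1}$ passes the test, and let $B$ be any set of profiles. Then, $\mathbb P_p$-almost surely, if $\mathbf M_n\in B$ only finitely often, then $\mathbf M_n+\mathbf v\in B$ only finitely often.*

*Proof of Lemma 4.* Let $T=2^j$, and let $\mathcal H_j$ be generated by all the $N_i$ up to time $T$. Let $E_j$ be the event that $\mathbf M(t)+\mathbf v\in B$ for some $t\in[2T,4T]$. Let $E_j'$ be the same event with $\mathbf M(t)$ in place of $\mathbf M(t)+\mathbf v$. Define

$$a_i=\{N_i(T)=N_i(4T)=l\},\qquad b_i=\{N_i(T)=l,\ N_i(2T)=N_i(4T)=l+1\},$$

so that $\mathbb P_p[b_i\mid\mathcal H_j]=Tp_i\,\mathbb P_p[a_i\mid\mathcal H_j]$. With $w_i=1/(1+Tp_i)$, put $U=\sum_iw_iTp_i\mathbb 1_{a_i}$ and $V=\sum_iw_i\mathbb 1_{b_i}$. Each is a sum of independent $[0,1]$-valued terms, and they have the common mean

$$\mu=\sum_iw_i\frac{(Tp_i)^{l+1}}{l!}e^{-4Tp_i}\ge8^{-l-1}\Phi_{l+1}(8T).$$

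By (5) and (6), the event $G_j=\{U\ge\mu/2,\ V\le2\mu\}$ almost surely occurs for all large $j$.

Let $\mathbf M^{(i)}(t)$ and $V^{(i)}$ be computed without species $i$. Let $F_i$ be the event that $V^{(i)}\le2\mu$ and that $\mathbf M^{(i)}(t)+\mathbf e_{l+1}\in B$ for some $t\in[2T,4T]$. Then

$$a_i\cap F_i=a_i\cap E_j\cap\{V\le2\mu\},\qquad b_i\cap F_i\subset b_i\cap E_j'\cap\{V\le2\mu+1\}.$$

Given $\mathcal H_j$, the event $F_i$ is independent of $N_i$. Hence $Tp_i\,\mathbb P_p[a_i\cap F_i\mid\mathcal H_j]=\mathbb P_p[b_i\cap F_i\mid\mathcal H_j]$. Multiplying by $w_i$ and summing over $i$ gives

$$\mathbb E_p\big[U\mathbb 1_{E_j}\mathbb 1\{V\le2\mu\}\mid\mathcal H_j\big]\le(2\mu+1)\,\mathbb P_p[E_j'\mid\mathcal H_j].$$

For large $j$ we have $\mu\ge1$, and so $\mathbb P_p[E_j\cap G_j\mid\mathcal H_j]\le6\,\mathbb P_p[E_j'\mid\mathcal H_j]$. Both events belong to $\mathcal H_{j+2}$. Apply Lévy's lemma along even and odd $j$ separately. If $E_j'$ occurs finitely often, then so does $E_j\cap G_j$, and hence so does $E_j$. $\square$

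Our necessary conditions come from (3), which shows that the two estimators compensate the same counting process in opposite directions of time.

**Lemma 5.** *Let $\zeta_n\in[0,1]$ be a function of $(\mathbf M_{n-1},\mathbf M_n)$, and put $\alpha_n=\mathbb E[\zeta_{n+1}\mid\mathcal F_n]$ and $\beta_n=\mathbb E[\zeta_n\mid\mathcal E_n]$. Let $\rho\in(0,1)$, and let $(d_n)$ be summable. Then $\sum_n\beta_n<\infty$ almost surely on the event that $\alpha_n\le\rho\beta_n+d_n$ for all large $n$.*

*Proof of Lemma 5.* Put $Z_N=\sum_{n=1}^N\zeta_n$, $A_N=\sum_{n=0}^{N-1}\alpha_n$ and $B_N=\sum_{n=1}^N\beta_n$. Choose $x>0$ with $e^{-x}>\rho$. By convexity, $e^{\pm x\zeta_n}\le1+(e^{\pm x}-1)\zeta_n$. It follows that

$$\mathbb E\,e^{xZ_N-(e^x-1)A_N}\le1,\qquad \mathbb E\,e^{-xZ_N+(1-e^{-x})B_N}\le1.$$

For the first bound, condition successively on $\mathcal F_{N-1},\ldots,\mathcal F_0$. For the second, condition successively on $\mathcal E_1,\ldots,\mathcal E_N$, noting that $\zeta_k$ is $\mathcal E_n$-measurable for $k>n$. The Cauchy-Schwarz inequality now gives

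$$\mathbb E\exp\Big\{\frac{e^x-1}{2}\,(e^{-x}B_N-A_N)\Big\}\le1.$$

By Fatou's lemma, $\liminf_N(e^{-x}B_N-A_N)<\infty$ almost surely. On the stated event $A_N\le\rho B_N+O(1)$, so $B_N$ is bounded. $\square$

**Lemma 6.** *Let $Z(t)\ge0$ be a jointly measurable process with finite mean $z(t)$. If $z$ fails the test, then $Z$ fails it almost surely.*

*Proof of Lemma 6.* Choose $\varepsilon$ such that $\lambda(dt)=e^{-\varepsilon z(t)}dt/t$ has infinite mass on $[1,\infty)$, and let $\kappa>2$. By Markov's inequality, $\mathbb E\,\lambda\{t\in[1,T]:Z(t)>\kappa z(t)\}\le\lambda[1,T]/\kappa$. So with probability at least $1-2/\kappa$,

$$\int_1^Te^{-\varepsilon Z(t)/\kappa}\,\frac{dt}t\ge\frac{\lambda[1,T]}2.$$

Letting $T\to\infty$ shows that $Z$ fails the test with probability at least $1-2/\kappa$, and $\kappa$ is arbitrary. $\square$

## 3 Good-Turing estimators via arbitrary priors

We can now identify the event on which the first equivalence in (2) holds.

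**Theorem 1.** *Let $(X_n)_{n\ge1}$ follow (1) with an arbitrary prior, and fix $l\ge0$. Outside a null set, the following are equivalent:*

i) *$\hat D_n(l)\sim\check D_n(l)$ as $n\to\infty$;*

ii) *$\sum_{n\ge1}n^{-1}e^{-\varepsilon M_{l+1,n}}<\infty$ for every $\varepsilon>0$;*

iii) *$\int_1^\infty t^{-1}e^{-\varepsilon\Phi_{l+1}(t)}\,dt<\infty$ for every $\varepsilon>0$.*

*Proof of Theorem 1.* It suffices throughout to consider rational $\varepsilon$.

*i) implies ii).* Let $q=e^{-\varepsilon}$ and $\zeta_n=q^{M_{l+1,n}}\xi_n(l)$. When $\xi_{n+1}(l)=1$, the count $M_{l+1,n}$ increases by one. So (3) gives

$$\alpha_n=q^{M_{l+1,n}+1}\hat D_n(l),\qquad \beta_n=q^{M_{l+1,n}}\check D_n(l).$$

Under i), eventually $\alpha_n\le\sqrt q\,\beta_n$ and $M_{l+1,n}\ge1$. Lemma 5 gives $\sum_n\beta_n<\infty$, which implies ii).

*ii) implies iii).* We have

$$\int_{\tau_1}^\infty e^{-\varepsilon M_{l+1}(t)}\frac{dt}t=\sum_{n\ge1}e^{-\varepsilon M_{l+1,n}}\log\frac{\tau_{n+1}}{\tau_n}.$$

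Since $\mathbb E\log(\tau_{n+1}/\tau_n)=1/n$, the expectation of this quantity given $(X_n)_{n\ge1}$ is the series in ii). Thus $M_{l+1}(\cdot)$ passes the test almost surely on ii). By Lemma 6, it fails the test $\mathbb P_p$-almost surely for every $p$ that violates iii).

*iii) implies i).* Let $A$ be the event in iii). It depends only on the ranked proportions, which are almost sure limits of the ranked sample proportions. So $A\in\mathcal F_\infty$ up to a null set.

Apply Lemma 2 with $w_i=1$ and Lemma 3, both at $T=2^j$. By (5), the Borel-Cantelli lemma and $\tau_n/n\to1$, almost surely on $A$ we have $M_{l+1,n}\to\infty$ and $\liminf_nY_n^\pm\ge1$.

The variables $Z_k=\mathbb 1_A\min\{1,\inf_{n\ge k}Y_n^\pm\}$ therefore increase to $\mathbb 1_A$. Lemma 1 and martingale convergence give $\liminf_nR_n^\pm\ge\mathbb E[Z_k\mid\mathcal F_\infty]$. Letting $k\to\infty$,

$$\liminf_nR_n^+\ge1\quad\text{and}\quad\liminf_nR_n^-\ge1\qquad\text{almost surely on }A. \tag{8}$$

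Now consider the deterministic set

$$B=\{\mathbf m:Q(\mathbf m)>(1+\varepsilon)Q(\mathbf m-\mathbf v)\}.$$

The relation $\mathbf M_n\in B$ means $R_n^-<1/(1+\varepsilon)$, so by (8) it holds finitely often on $A$. By Lemma 4, the same is true of $\mathbf M_n+\mathbf v\in B$, which means $R_n^+>1+\varepsilon$. Hence $R_n^+\to1$ almost surely on $A$. Since $M_{l+1,n}\to\infty$ there, (4) gives i). $\square$

Theorem 1 requires no formula for the predictive distribution and no regularity of the prior. Condition ii) holds whenever $M_{l+1,n}/\log\log n\to\infty$, whereas under the Gibbs-type priors in (2) this count grows like $n^\sigma$. Section 5.1 shows that growth of $\Phi_{l+1}(t)$ at the exact order $\log\log t$ does not suffice.

Since $\Phi_{r+1}(2t)\le2^{r+1}\Phi_r(t)$, equivalence at one frequency implies equivalence at all smaller ones. This parallels the nested regimes for $\Phi_r$ in Barbour and Gnedin (2009). For convergence in probability, no rate of growth is needed.

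**Theorem 2.** *Under (1) with an arbitrary prior, and for fixed $l\ge0$, the following are equivalent:*

i) *$\hat D_n(l)/\check D_n(l)\to1$ in probability;*

ii) *$M_{l+1,n}\to\infty$ in probability;*

iii) *$\Phi_{l+1}(t)\to\infty$ in probability as $t\to\infty$.*

*Proof of Theorem 2.* Assume i), and put $u_n(k)=\mathbb P[M_{l+1,n}=k]$. Then $u_n(0)\to0$, by our convention on ratios. For fixed $k\ge1$, (3) and i) give

$$(k+1)u_{n+1}(k+1)=\frac{n+1}{l+1}\,\mathbb E\big[\hat D_n(l)\mathbb 1\{M_{l+1,n}=k\}\big]\ge k\,u_n(k)-o(1).$$

Also, $\mathbb P[M_{l+1,n+1}\ne M_{l+1,n}]=\mathbb E[D_n(l)+D_n(l+1)]\to0$ by dominated convergence. We may therefore replace $u_{n+1}$ by $u_n$ and iterate. For every fixed $J\ge k$,

$$1\ge\sum_{j=k}^Ju_n(j)\ge k\,u_n(k)\sum_{j=k}^J\frac1j-o(1).$$

The harmonic series diverges, so $u_n(k)\to0$. This is ii).

Under ii), $M_{l+1}(t)\to\infty$ in probability. Markov's inequality given $p$ shows that $\mathbb P[\Phi_{l+1}(t)\le a]\le2\,\mathbb P[M_{l+1}(t)\le2a]$ for $a>0$. This gives iii).

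Assume iii), and take $T=2n/3$, so that $\tau_n\in[T,2T]$ with probability tending to one. Lemma 2 gives ii), and Lemma 3 gives $\mathbb E(1-Y_n^+)_+\to0$. By its definition, $R_n^+$ has mean at most one. So Lemma 1 and Jensen's inequality give

$$\mathbb E|R_n^+-1|\le2\,\mathbb E(1-R_n^+)_+\le2\,\mathbb E(1-Y_n^+)_+\to0.$$

Now i) follows from (4). $\square$

We turn to the smoothing rule. Call $p$ *regularly varying with index* $\sigma\in(0,1)$ if $\#\{i:p_i\ge1/t\}$ is regularly varying at infinity with that index. We use the following results of Karlin (1967) and Gnedin et al. (2007, Lemma 1, Propositions 2 and 17, Corollary 21), where $\Phi(t)=\sum_i(1-e^{-tp_i})$.

- If infinitely many $p_i$ are positive, then $K_n\sim\Phi(n)$ almost surely.
- The sequence $p$ is regularly varying with index $\sigma$ if and only if $\Phi$ is.
- In that case $\Phi_r(t)/\Phi(t)$ and, almost surely, $M_{r,n}/K_n$ converge to $\sigma(1-\sigma)_{r-1}/r!$.

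**Theorem 3.** *Under (1) with an arbitrary prior, outside a null set the following are equivalent for every $\sigma\in(0,1)$:*

i) *$n\hat D_n(0)/K_n\to\sigma$;*

ii) *$p$ is regularly varying with index $\sigma$;*

iii) *both equivalences in (2) hold for every fixed $l\ge0$.*

*Proof of Theorem 3.* Under ii), each $\Phi_{l+1}$ is regularly varying with positive index and so passes the test. Theorem 1 and the limit of $M_{l+1,n}/K_n$ give iii). Taking $l=0$ in iii) gives i).

For the remaining implication, consider the martingale

$$\sum_{n=1}^{N-1}\frac{\xi_{n+1}(0)-\hat D_n(0)}{K_n}=\sum_{k=1}^{K_N-1}\frac1k-\sum_{n=1}^{N-1}\frac{\hat D_n(0)}{K_n}.$$

Its second moment is at most $\mathbb E\sum_n\xi_{n+1}(0)/K_n^2\le\sum_kk^{-2}$, so it converges almost surely. Under i), it follows that $K_N\to\infty$ and that $\log(K_{\lfloor xN\rfloor}/K_N)\to\sigma\log x$ for all $x>1$. Since $K_n\sim\Phi(n)$ and $\Phi$ is monotone, $\Phi$ is regularly varying with index $\sigma$. This is ii). $\square$

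The index in Theorem 3 may be random. The theorem also gives a uniqueness statement. Suppose that some prior yields $\hat D_n(l)\sim(l+1)c_{l+1}K_n/n$ almost surely for every $l$, with $0<c_1<1$. Then $c_r=\sigma(1-\sigma)_{r-1}/r!$ with $\sigma=c_1$. Thus the rule of Favaro et al. (2016a) is the only one of this form that any prior can induce.

## 4 On frequencies growing with the sample size

So far $l$ has been fixed. Counts $M_{r,n}$ with growing $r$ were studied under power laws by Banderier et al. (2024) and Garza and Wang (2026). Here we compare the two estimators simultaneously over a growing range, under an arbitrary prior. We start with a bound obtained by the truncation and concentration method customary for Good-Turing estimators, as in McAllester and Schapire (2000) and Orlitsky and Suresh (2015).

**Proposition 1.** *There is an absolute constant $C$ such that, under (1) with an arbitrary prior, almost surely for all large $n$ and all $1\le r\le n$,*

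$$\Big(\sqrt{\hat D_n(r-1)}-\sqrt{\check D_n(r-1)}\Big)^2\le C\,\frac{(r+\log n)\log n}{n} \tag{9}$$

*and*

$$\big|\sqrt{M_{r,n}}-\sqrt{\Phi_r(n)}\big|\le2\sqrt{\log n}. \tag{10}$$

*Proof of Proposition 1.* Fix $p$ and work at Poisson time $n$. Conditioning on exactly $n$ arrivals recovers the sample of size $n$ and multiplies probabilities by at most $e\sqrt n$. So (10) follows from (6) and the Borel-Cantelli lemma.

Put $l=r-1$ and $b=64(r+\log n)$. At most $n$ species have $np_i>b$, and each of them has $N_i(n)\le r$ with probability at most $e^{-b/8}\le n^{-8}$. Summing over the other species, set

$$Z_1=\frac1b\sum_i np_i\mathbb 1\{N_i(n)=l\},\qquad Z_2=\frac rb\sum_i\mathbb 1\{N_i(n)=r\}.$$

These have the same mean, and each is a sum of independent $[0,1]$-valued terms. By (6), $(\sqrt{Z_1}-\sqrt{Z_2})^2\le28\log n$ with probability at least $1-4n^{-7}$.

Hence $\Delta=(\sqrt{D_n(l)}-\sqrt{\check D_n(l)})^2$ exceeds $28b\log n/n$ with probability $O(n^{-6})$, uniformly in $p$ and $l$. By Markov's inequality and the Borel-Cantelli lemma, the posterior probability of this event is almost surely at most $n^{-2}$, for all large $n$ and all $l<n$. Since $\Delta\le1$, we get $\mathbb E[\Delta\mid\mathcal F_n]\le28b\log n/n+n^{-2}$. The left side of (9) is at most $\mathbb E[\Delta\mid\mathcal F_n]$, by the conditional Minkowski inequality. $\square$

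**Theorem 4.** *Let $(L_n)$ be nondecreasing integers with $n^\delta\le L_n<n$ for some $\delta>0$ and all large $n$. Under (1) with an arbitrary prior, outside a null set,*

$$\max_{0\le l\le L_n}\left|\frac{\hat D_n(l)}{\check D_n(l)}-1\right|\to0\quad\Longleftrightarrow\quad\min_{0\le l\le L_n}\frac{M_{l+1,n}}{\log n}\to\infty.$$

*Proof of Theorem 4.* By (10), the condition on the right is equivalent to $\min_{r\le L_n+1}\Phi_r(n)/\log n\to\infty$. We have $\pi_r(rx)=\pi_r(r)(xe^{1-x})^r$ with $xe^{1-x}\le1$, and $1/(e\sqrt r)\le\pi_r(r)\le1/\sqrt{2\pi r}$. Therefore, for integers $k\ge1$,

$$\Phi_{kr}(kn)\le2k^{-1/2}\,\Phi_r(n). \tag{11}$$

*Sufficiency.* By (9), it is enough that $(r+\log n)\log n/(rM_{r,n})\to0$ uniformly over $r\le L_n+1$. For $r\ge\log n$ this is immediate. For $r<\log n$, take $k=\lceil\log^2n\rceil$. Then $kr\le L_{kn}$ for large $n$, so (11) gives $\Phi_r(n)/\log^2n\to\infty$ uniformly. By (10) the same holds for $M_{r,n}$, which is what we need.

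*Necessity.* Assume uniform equivalence. Then eventually $M_{r,n}\ge1$ for all $r\le L_n+1$, which forces $(L_n+1)^2\le2n$. Put $q=e^{-\varepsilon}$ and

$$\zeta_n=\sum_{l\le L_{n-1}}(l+1)^{-1/4}q^{M_{l+1,n}}\xi_n(l),\qquad b_{r,n}=\frac{r^{3/4}M_{r,n}\,q^{M_{r,n}}}{n}.$$

Exactly one of the $\xi_n(l)$ is nonzero, so $\zeta_n\in[0,1]$. In the notation of Lemma 5, $\beta_n=\sum_{r\le L_{n-1}+1}b_{r,n}$, and eventually $\alpha_n\le\sqrt q\sum_{r\le L_n+1}b_{r,n}$.

A term present in the second sum but not in the first is at most $C_qr^{-5/4}$, and each $r$ gives such a term for at most one $n$. Lemma 5 therefore applies and yields

$$\sum_n\frac1n\sum_{r\le L_n+1}r^{3/4}e^{-\varepsilon M_{r,n}}<\infty\quad\text{for every }\varepsilon>0. \tag{12}$$

Suppose now that $\Phi_r(n)=O(\log n)$ along a sequence of pairs with $n\to\infty$ and $r\le L_n+1$. If $r<n^{\delta/2}$, replace $(r,n)$ by $(kr,kn)$ with $k=\lfloor n^{\delta/2}\rfloor$. The new pair still has both properties, by (11). We may thus assume $r\ge n^{\delta/4}$.

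Let $n'=(1+u)n$ be an integer with $0\le u\le r^{-2/3}$. If $y\ge r-2r^{2/3}$, then

$$\pi_r((1+u)y)\le e^{u(r-y)}\pi_r(y)\le e^2\pi_r(y).$$

Otherwise $y'=(1+u)y\le r-r^{2/3}$, and the Poisson tail bound gives $\pi_r(y')\le y'\pi_{r-1}(y')\le y'e^{-cr^{1/3}}$. Summing over $y=np_i$,

$$\Phi_r(n')\le e^2\Phi_r(n)+2ne^{-cr^{1/3}}=O(\log n).$$

By (10), there is $C'$ with $M_{r,n'}\le C'\log n$ for all these $n'$. There are at least $nr^{-2/3}$ of them, so they contribute at least $\frac12r^{1/12}n^{-\varepsilon C'}$ to (12). This is unbounded when $\varepsilon<\delta/(48C')$, a contradiction. $\square$

Bounded ranges are covered by Theorem 1. For unbounded ranges that grow more slowly than any power, (9) shows that $\min_{l\le L_n}M_{l+1,n}/\log^2n\to\infty$ is sufficient, but we do not obtain an exact criterion.

## 5 Applications

### 5.1 Normalized completely random measures

Let $\nu$ be an infinite measure on $(0,\infty)$ with $\int\min(x,1)\,\nu(dx)<\infty$. Let $(J_i)$ be the points of a Poisson process with intensity $\nu$, and set $J=\sum_iJ_i$ and $p_i=J_i/J$. This is the homogeneous case of the priors of Regazzini et al. (2003), which in general are not of Gibbs type. Fix $l$ and put $\varphi(t)=\int\pi_{l+1}(tx)\,\nu(dx)$.

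**Proposition 2.** *Under this prior, $\hat D_n(l)\sim\check D_n(l)$ with probability one if $\varphi$ passes the test, and with probability zero otherwise. The ratio tends to one in probability if and only if $\varphi(t)\to\infty$.*

*Proof of Proposition 2.* The process $Z(t)=\sum_i\pi_{l+1}(tJ_i)=\Phi_{l+1}(Jt)$ has mean $\varphi(t)$. The Laplace functional of the Poisson process gives

$$\mathbb E\,e^{-\varepsilon Z(t)}\le\exp\{-(1-e^{-\varepsilon})\varphi(t)\}.$$

If $\varphi$ passes the test, then so does $Z$ almost surely, by Fubini's theorem. Otherwise $Z$ fails it almost surely, by Lemma 6. The test is unaffected by rescaling time, so Theorem 1 gives the first claim.

The same bound and Markov's inequality show that $Z(t)\to\infty$ in probability if and only if $\varphi(t)\to\infty$. On $\{1/b\le J\le b\}$ we have

$$b^{-2(l+1)}Z(bt)\le\Phi_{l+1}(t)\le b^{2(l+1)}Z(t/b).$$

Letting $b\to\infty$ and applying Theorem 2 gives the second claim. $\square$

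For example, take $\nu(dx)=\theta x^{-1}e^{-x}\{\log\log(e^e+1/x)\}^\gamma dx$ with $\theta>0$ and $\gamma\ge0$. Dominated convergence gives $\varphi(t)\sim\theta(\log\log t)^\gamma/(l+1)$, so there are three regimes.

| Prior | Equivalence in probability | Probability that $\hat D_n(l)\sim\check D_n(l)$ |
|---|---|---|
| $\gamma=0$ (Dirichlet) | no | 0 |
| $0<\gamma\le1$ | yes | 0 |
| $\gamma>1$ | yes | 1 |

In particular, the approximation stated for the Dirichlet prior in Theorem 1 ii) of Favaro et al. (2016b) cannot be read as convergence of $\hat D_n(l)/\check D_n(l)$ to one.

### 5.2 Agreement without consistency

We use blocks of equal weights, as in Section 6 of Gnedin et al. (2007). For each $k\ge1$ take $\lceil\sqrt k\rceil$ weights equal to $2^{-k}$. For each $j\ge1$ add a block of $k_j=2^{3^j}$ weights equal to $k_j^{-2}$. Divide all weights by their finite sum $J$, and let $\Pi$ be the point mass at the resulting sequence $p$.

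The first family contributes a term of order $\sqrt{\log t}$ to each $\Phi_r(t)$. By Theorem 1, $\hat D_n(l)\sim\check D_n(l)$ almost surely for every $l$.

At time $t_j=Jk_j^2\log k_j$, each species of block $j$ has a Poisson count with mean $\log k_j$. With probability tending to one, the block contains at least $\frac12\log k_j$ singletons. With probability $(1-1/k_j)^{k_j}\to1/e$, it contains no unseen species.

The other blocks contribute $o(1)$ to $\Phi_1(t_j)$. Indeed, the later blocks have total weight $O(k_j^{-3})$, and the $O(k_j^{1/3})$ species of the earlier blocks have mean counts at least $k_j^{4/3}$. So the expected unseen mass outside block $j$ is $O(\sqrt{\log k_j}/t_j)$.

It follows that, with probability at least $1/e-o(1)$, the ratio $D_n(0)/\check D_n(0)$ is below $(\log k_j)^{-1/4}$ at the sample size reached at time $t_j$. The lower limit of this ratio is therefore zero with positive probability, and hence almost surely by the Hewitt-Savage law. Thus, almost surely,

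$$\frac{\hat D_n(0)}{\check D_n(0)}\to1,\qquad \liminf_n\frac{D_n(0)}{\check D_n(0)}=\liminf_n\frac{D_n(0)}{\hat D_n(0)}=0.$$

This prior specifies the proportions exactly and leaves only the labels unknown. Its estimator follows the Good-Turing estimator even at the sample sizes where both overestimate the discovery probability by an arbitrarily large factor.
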